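# Provable Inductive Robust PCA under Bounded Pairwise Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive robust PCA separates gross errors from an $n\times n$ matrix that is bilinear in known row and column features. For $\mu$-incoherent features of dimension $d$, existing deterministic guarantees allow $O(n/\mu^2d)$ errors in each row and column. We ask whether this is the right quantity to restrict. Without features, a bound on each row is unavoidable. With features, we show that it is enough to bound the number of corrupted columns that *two rows have in common*. When $\mu^2d\ll n$, the threshold for this overlap is $(\tfrac14-o(1))\,n/\mu^2d$. Below it, recovery takes polynomial time at every rank; at the constant $\tfrac14$, recovery can be impossible at rank one. The condition admits wholly corrupted rows, and corrupted fractions of order $1/\sqrt d$ in place of $1/d$. The proof rests on a dimension-free Kővári–Sós–Turán inequality for tensor products of subspaces. We also show that almost every pattern of density below $\tfrac12$ is correctable for all sufficiently incoherent features at once, and that pairs of rows cannot be replaced by groups of eleven.

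## 1 INTRODUCTION

*Principal Component Analysis* fits a low-rank matrix to data by least squares, so a few large errors can ruin it. *Robust PCA* models such errors explicitly. One observes $M=L^*+S^*\in\mathbb R^{n_1\times n_2}$, where $L^*$ has rank $r$ and $S^*$ takes arbitrary values on an unknown set $\Omega$ of entries. We call $\Omega$ the *pattern*. In the *inductive* setting, feature matrices $F_1\in\mathbb R^{d_1\times n_1}$ and $F_2\in\mathbb R^{d_2\times n_2}$ are also given, and

$$M=L^*+S^*+N^*,\qquad L^*=F_1^\top W^*F_2, \tag{1}$$

where $N^*$ is noise, possibly zero. The setting without features is called *transductive*.

Niranjan, Rajkumar and Tulabandhula (2017) give a recovery guarantee for (1) in which only the features are incoherent. In the square case, they allow $z\le n/(20\mu^2d\kappa)$ errors per row and column, where $\kappa$ is the condition number of the features. This condition on $\Omega$ serves all features with the given parameters and all latent matrices $W^*$. Our question is *which other patterns have this property*.

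**Table 1:** Guarantees for $n_1=n_2=n$ and $d_1=d_2=d$. The $O(\cdot)$ terms and the last column treat incoherence parameters and condition numbers as constants.

| Work | Incoherence of | Admissible patterns | Corrupted fraction |
|---|---|---|---|
| Hsu et al. (2011); Netrapalli et al. (2014) | $L^*$ | $z=O(n/r)$ | order $1/r$ |
| Chiang et al. (2016) | $L^*$ and features | random, drawn after the features | constant |
| Niranjan et al. (2017) | features | $z\le n/(20\mu^2d\kappa)$ | order $1/d$ |
| Xue et al. (2017), case (ii) | features | $z=O(n/(d\sqrt r))$ | order $1/(d\sqrt r)$ |
| **This work** | features | overlap $\le(\frac14-o(1))\,n/\mu^2d$ | up to order $1/\sqrt d$ |
| **This work** | features | random, drawn before the features | any constant below $\frac12$ |

### 1.1 OVERLAPPING CORRUPTIONS: MOTIVATION

The *overlap* of a pattern is the largest number of columns in which two distinct rows are both corrupted:

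$$t(\Omega):=\max_{i\ne i'}\,\bigl|\{j:\ (i,j)\in\Omega,\ (i',j)\in\Omega\}\bigr|.$$

It never exceeds the largest row count, and it can be far smaller.

**Example 1.1 (Unreliable users who do not collude).** Let rows be users and columns be products. A bound on $z$ says that every user is reliable. A bound on $t(\Omega)$ says only that no two users misreport many of the same products. One user may then misreport everything. If every user misreports a fraction $\alpha$ of the products, on unrelated sets, the row count is $\alpha n$ but the overlap is about $\alpha^2n$.

### 1.2 RELATED WORK

**Transductive setting:** Chandrasekaran et al. (2011), Hsu et al. (2011) and Netrapalli et al. (2014) treat deterministic patterns through their row and column counts. Candès et al. (2011) allow a constant fraction of errors at random positions independent of $L^*$. For matrix completion, Bhojanapalli and Jain (2014) obtain sampling patterns that serve many matrices at once, using a spectral gap and a strengthened incoherence condition.

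**Inductive setting:** Chiang et al. (2016) analyze a convex program for random patterns. The deterministic analyses of Niranjan et al. (2017) and Xue et al. (2017) again use row and column counts. Recent work on inductive completion (Yang and Ma, 2026) concerns random sampling. Coding theory asks which erasure patterns are correctable for *some* pair of component codes (Holzbaur et al., 2021), whereas we ask about *every* incoherent pair. We know of no earlier robust PCA guarantee in terms of overlap.

**Sources of our techniques:** Counting pairs of rows goes back to Kővári, Sós and Turán (1954). The closest precedents for our inequality are the rank bounds for design matrices of Barak et al. (2011) and Dvir et al. (2014). Those bounds concern matrices that vanish off a pattern of small overlap. Errors at unknown positions require a bound on the *share of energy* that a possibly dense matrix places on the pattern.

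Our decoders adapt the spectrally constrained regression methods of Chen et al. (2021), who obtained breakdown points $\frac13$ and $\frac12$ for randomly placed errors. The algorithmic idea is theirs, and we include short proofs of the deterministic versions that we need.

### 1.3 OUR CONTRIBUTIONS

1. *Assumptions (Section 2.2):* We replace row and column sparsity by a bound on overlap, with no condition on rank or condition number.
2. *Guarantees (Section 3.2):* We prove an energy inequality for patterns of small overlap (Lemma 3.1) and deduce stable polynomial-time recovery.
3. *Random patterns (Section 3.3):* One random pattern of density below $\frac12$ serves all sufficiently incoherent features.
4. *Lower bounds (Section 4):* The constant $\frac14$ is optimal, features are necessary, and the analogue for eleven rows is false. For errors at known positions, we characterize the admissible patterns exactly.

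## 2 PROBLEM SETUP

### 2.1 NOTATION AND PRELIMINARIES

The feature matrices have full row rank. Let $P_1,P_2$ be the orthogonal projections onto their row spaces, and set

$$\mathcal L:=\{F_1^\top WF_2:\ W\in\mathbb R^{d_1\times d_2}\}.$$

The orthogonal projection onto $\mathcal L$ is $\mathcal P(X)=P_1XP_2$. We write $X_\Omega$ for $X$ with its entries outside $\Omega$ set to zero, $\circ$ for the entrywise product, and $\|X\|_\infty$ for the largest absolute entry. Logarithms are natural. The *energy* of a pattern is

$$\theta(\Omega):=\max\{\|X_\Omega\|_F^2:\ X\in\mathcal L,\ \|X\|_F=1\}.$$

Let the columns of $Q_1,Q_2$ be orthonormal bases for the ranges of $P_1,P_2$. Put $D=d_1d_2$ and $a_{ij}=Q_1^\top e_i\otimes Q_2^\top e_j\in\mathbb R^D$. The map $x\mapsto(a_{ij}^\top x)_{ij}$ is an isometry from $\mathbb R^D$ onto $\mathcal L$. Hence

$$\sum_{ij}a_{ij}a_{ij}^\top=I,\qquad \sum_{ij\in\Omega}a_{ij}a_{ij}^\top\preceq\theta(\Omega)I. \tag{2}$$

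Every $X\in\mathcal L$ also satisfies

$$X_{ij}=\langle P_1e_i,Xe_j\rangle=\langle X^\top e_i,P_2e_j\rangle. \tag{3}$$

### 2.2 ASSUMPTIONS

1. *Feasibility:* $L^*\in\mathcal L$. Its rank is arbitrary and need not be known.
2. *Weak incoherence of the features:* The diagonal entries of $P_1$ and $P_2$, called *leverages*, are at most $\ell_1$ and $\ell_2$ respectively. In the notation of Niranjan et al., $\ell_1=\mu_{F_1}^2d_1/n_1$ and $\ell_2=\mu_{F_2}^2d_2/n_2$.
3. *Bounded overlap:* $S^*$ is supported on a pattern of overlap at most $t$, where
$$\tau:=\bigl((t\ell_2)^{1/4}+\ell_1^{1/2}\bigr)^2<\tfrac12 .$$
4. *Bounded signal:* $\|L^*\|_F\le c_L$ for a known $c_L\ge1$.

The pattern and the values of $S^*$ may depend on the features and on $W^*$.

### 2.3 CORRUPTION RATE

Consider the square case, with $\ell_1=\ell_2=\ell=\mu^2d/n$. As $\ell\to0$, Assumption 3 reads $t\ell<\frac14-O(\sqrt\ell)$.

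This contains the earlier condition. If $1\le z\le n/(20\mu^2d\kappa)$, we may take $t=z$, and then $\sqrt\tau\le20^{-1/4}+20^{-1/2}<0.7<1/\sqrt2$.

It also admits much denser patterns. Index rows by hyperplanes and columns by points of a projective space of dimension at least two over $\mathbb F_q$, and corrupt the incident pairs. Each row and column has $(n-1)/q$ errors, while the overlap is below $n/q^2$. If $\ell\le1/64$, any prime power $q\ge3\mu\sqrt d$ satisfies Assumption 3. The corrupted fraction can therefore be of order $1/(\mu\sqrt d)$.

For a projective plane we have $t=1$, so $\ell\le1/20$ is enough. Thus, at $\mu^2d=n/20$, we correct more than $\sqrt n$ errors per row on this pattern. The earlier condition allows at most one.

### 2.4 ALGORITHM

Algorithm 1 fits the data on a set of trusted entries, which must retain half the energy of every matrix in $\mathcal L$. The variable $Z$ stands for $(1,x)(1,x)^\top$. The variable $Z^{ij}$ stands for $Z$ if entry $(i,j)$ is trusted, and for $0$ otherwise.

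> **Algorithm 1: Lifted trimming**
>
> 1. Set $b_{ij}=(-M_{ij},a_{ij})\in\mathbb R^{1+D}$, with coordinates numbered from $0$.
> 2. Over symmetric matrices $Z,Z^{ij}$ of order $1+D$, minimize $\sum_{ij}b_{ij}^\top Z^{ij}b_{ij}$ to additive accuracy $\epsilon^2$, subject to
> $$Z_{00}=1,\quad \operatorname{tr}Z\le1+c_L^2,\quad 0\preceq Z^{ij}\preceq Z,\quad \sum_{ij}a_{ij}a_{ij}^\top\otimes Z^{ij}\succeq\tfrac12 I\otimes Z.$$
> 3. Set $\widehat x=(Z_{10},\dots,Z_{D0})$ and $\widehat L_{ij}=a_{ij}^\top\widehat x$.
> 4. Return $\widehat L$, $\widehat W=(F_1^\top)^\dagger\widehat LF_2^\dagger$ and $\widehat S=M-\widehat L$.

When $\tau<\frac13$, a lighter method suffices. Like the method of Niranjan et al., it alternates between estimating the errors and projecting onto the features.

> **Algorithm 2: Iterative trimming**
>
> Set $L_0=0$. For $k=1,\dots,T$:
>
> 1. Set $R=M-L_{k-1}$.
> 2. Over $w\in[0,1]^{n_1\times n_2}$ with $\sum_{ij}w_{ij}a_{ij}a_{ij}^\top\preceq\tau I$, maximize $\sum_{ij}w_{ij}R_{ij}^2$ to additive accuracy $\epsilon^2$.
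> 3. Set $S_k=w\circ R$ and $L_k=\mathcal P(M-S_k)$.

### 2.5 COMPUTATIONAL COMPLEXITY

Both algorithms solve semidefinite programs of polynomial size. The largest matrix inequality has order $D(D+1)$ in Algorithm 1 and order $D$ in Algorithm 2.

The feasible sets are bounded and do not depend on $M$. They have the strictly feasible points $Z=\operatorname{diag}(1,\frac1{2D}I)$, $Z^{ij}=\frac34Z$ and $w\equiv\tau/2$. Each program is therefore solvable in a number of arithmetic operations polynomial in $n_1n_2$ and $\log(2+c_L(1+\|M\|_F)/\epsilon)$. This is considerably slower than hard thresholding; the gain is in the patterns covered.

## 3 ANALYSIS

### 3.1 PROOF OUTLINE

Recovery succeeds whenever $\theta(\Omega)<\frac12$, so the main task is to bound the energy. A factorization $X_{ij}=\langle u_i,v_j\rangle$ bounds the corrupted energy in column $j$ through the Gram matrix of the $u_i$ corrupted in that column. Each off-diagonal Gram entry is used by at most $t$ columns, which is how overlap enters.

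The difficulty is the diagonal, since a row of large norm may be corrupted in very many columns. We therefore split the pattern by comparing row norms with column norms, and use a different factorization on each part.

### 3.2 BOUNDED OVERLAP CASE

**Theorem 3.1 (Bounded overlap: stable recovery).** *Under the assumptions of Section 2.2, Algorithm 1 satisfies*

$$\|\widehat L-L^*\|_F\le\frac{2\|N^*\|_F+\epsilon}{\sqrt{1/2-\tau}}.$$

*If $\tau<\frac13$, Algorithm 2 satisfies*

$$\|L_T-L^*\|_F\le(3\tau)^Tc_L+\frac{2\|N^*\|_F+\epsilon}{1-3\tau}.$$

**Remark 3.1.** (1) If $N^*=0$, every exact optimum in Algorithm 1 returns $W^*$ and $S^*$. (2) Every $X\in\mathcal L$ has $\|X\|_\infty\le\sqrt{\ell_1\ell_2}\|X\|_F$. In the square case, with $\tau$ bounded away from $\frac12$, the entrywise error is thus $O(\mu^2d\|N^*\|_\infty+\epsilon)$. This is the order obtained by Niranjan et al., without their factor $\kappa^2$.

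*Proof.* Lemma 3.1 gives $\theta(\Omega)\le\tau$. The first bound follows from Lemma 3.2. The second follows from Lemma 3.3 by induction on $k$. ∎

**Lemma 3.1 (Bounded overlap: energy inequality).** *Under Assumption 2, every pattern $\Omega$ of overlap at most $t$ satisfies*

$$\|X_\Omega\|_F\le\bigl((t\ell_2)^{1/4}+\ell_1^{1/2}\bigr)\|X\|_F\qquad\text{for all }X\in\mathcal L.$$

When each feature matrix is a single row of ones, this says $|\Omega|\le n_1n_2\bigl((t/n_2)^{1/4}+n_1^{-1/2}\bigr)^2$. That is the Kővári–Sós–Turán bound, with the same leading term.

*Proof.* We treat real $t>0$; the case $t=0$ follows by taking a limit. Sums over $i\ne i'$ run over ordered pairs. We use the Boas–Bellman inequality (Bellman, 1944):

$$\sum_{i\in I}\langle y_i,v\rangle^2\le\|v\|^2\Bigl[\max_{i\in I}\|y_i\|^2+\Bigl(\sum_{i\ne i'\in I}\langle y_i,y_{i'}\rangle^2\Bigr)^{1/2}\Bigr]. \tag{4}$$

To verify it, bound the left side by $\|v\|^2$ times the spectral norm of the Gram matrix of the $y_i$. Then split that matrix into its diagonal and off-diagonal parts.

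Normalize $\|X\|_F=1$. Let $\rho_i=\|X^\top e_i\|^2$ and $\gamma_j=\|Xe_j\|^2$, so that $\sum_i\rho_i=\sum_j\gamma_j=1$. For $K>0$, divide the corrupted rows of column $j$ into

$$I_j=\{i:(i,j)\in\Omega,\ \rho_i\le K\gamma_j\},\qquad J_j=\{i:(i,j)\in\Omega,\ \rho_i>K\gamma_j\}.$$

*The sets $I_j$.* Let $X=U\Sigma V^\top$ be a compact SVD. Put $u_i=\Sigma^{1/2}U^\top e_i$ and $v_j=\Sigma^{1/2}V^\top e_j$, so that $X_{ij}=\langle u_i,v_j\rangle$. Since $UU^\top\preceq P_1$,

$$\|u_i\|^2\le\|U^\top e_i\|\,\|\Sigma U^\top e_i\|\le\sqrt{\ell_1\rho_i}.$$

Likewise $\|v_j\|^2\le\sqrt{\ell_2\gamma_j}$.

Let $\alpha_j^2=\sum_{i\ne i'\in I_j}\langle u_i,u_{i'}\rangle^2$. Each pair of distinct rows lies in at most $t$ of the sets $I_j$, so

$$\sum_j\alpha_j^2\le t\sum_{i,i'}\langle u_i,u_{i'}\rangle^2=t\|U\Sigma U^\top\|_F^2=t.$$

Applying (4) to each column, and then Cauchy–Schwarz, gives

$$\sum_j\sum_{i\in I_j}X_{ij}^2\le\sum_j\sqrt{\ell_2\gamma_j}\Bigl(\sqrt{K\ell_1\gamma_j}+\alpha_j\Bigr)\le\sqrt{K\ell_1\ell_2}+\sqrt{t\ell_2}. \tag{5}$$

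*The sets $J_j$.* Here we use $X_{ij}=\langle P_1e_i,Xe_j\rangle$. Let $\beta_j^2=\sum_{i\ne i'\in J_j}(P_1)_{ii'}^2$. A pair $i\ne i'$ lies in at most $t$ of the sets $J_j$, and each such $j$ has $\gamma_j<\rho_i/K$. Since $\sum_{i'}(P_1)_{ii'}^2=(P_1)_{ii}\le\ell_1$,

$$\sum_j\gamma_j\beta_j^2\le\frac tK\sum_i\rho_i\sum_{i'}(P_1)_{ii'}^2\le\frac{t\ell_1}K.$$

By (4) and Cauchy–Schwarz again,

$$\sum_j\sum_{i\in J_j}X_{ij}^2\le\sum_j\gamma_j(\ell_1+\beta_j)\le\ell_1+\sqrt{t\ell_1/K}. \tag{6}$$

Take $K=\sqrt{t/\ell_2}$ and add (5) and (6). The total is $\sqrt{t\ell_2}+2(t\ell_2)^{1/4}\ell_1^{1/2}+\ell_1$, the square of the claimed factor. ∎

**Lemma 3.2 (Energy below one half: recovery by lifting).** *Under Assumptions 1 and 4, suppose $\theta:=\theta(\Omega)<\frac12$. Then Algorithm 1 satisfies*

$$\|\widehat L-L^*\|_F\le\frac{2\|N^*\|_F+\epsilon}{\sqrt{1/2-\theta}}.$$

*Proof.* Write $L^*_{ij}=a_{ij}^\top x^*$. Take $Z=(1,x^*)(1,x^*)^\top$, with $Z^{ij}=0$ on $\Omega$ and $Z^{ij}=Z$ elsewhere. This point is feasible by (2), and its objective is at most $\|N^*\|_F^2$. From now on $Z,Z^{ij}$ denote the computed point, whose objective is therefore at most $\|N^*\|_F^2+\epsilon^2$.

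Define

$$B=[\,-x^*\ \ I_D\,],\qquad h_{ij}=B^\top a_{ij}=(-L^*_{ij},a_{ij}),\qquad \Delta=\operatorname{tr}(BZB^\top).$$

A Schur complement gives $Z\succeq(1,\widehat x)(1,\widehat x)^\top$. Hence $\Delta\ge\|\widehat x-x^*\|^2=\|\widehat L-L^*\|_F^2$.

Evaluating the last constraint at the vector $\sum_{m=1}^De_m\otimes B^\top e_m$ gives

$$\sum_{ij}h_{ij}^\top Z^{ij}h_{ij}\ge\Delta/2.$$

By $Z^{ij}\preceq Z$ and (2), the terms in $\Omega$ sum to at most $\sum_{ij\in\Omega}a_{ij}^\top BZB^\top a_{ij}\le\theta\Delta$.

Outside $\Omega$ we have $h_{ij}=b_{ij}+N^*_{ij}e_0$, and $Z^{ij}_{00}\le1$. The triangle inequality for the seminorm defined by the $Z^{ij}$ now yields

$$\sqrt{(1/2-\theta)\Delta}\le\Bigl(\sum_{ij\notin\Omega}h_{ij}^\top Z^{ij}h_{ij}\Bigr)^{1/2}\le\sqrt{\|N^*\|_F^2+\epsilon^2}+\|N^*\|_F.$$

This proves the lemma. ∎

**Lemma 3.3 (Energy below one third: error decay by trimming).** *Under Assumption 1, if $\theta(\Omega)\le\tau<\frac13$, then Algorithm 2 satisfies*

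$$\|L_k-L^*\|_F\le3\tau\|L_{k-1}-L^*\|_F+2\|N^*\|_F+\epsilon.$$

*Proof.* Let $E=L^*-L_{k-1}\in\mathcal L$, so that $R=E+N^*$ outside $\Omega$. Let $w'$ equal $1$ on $\Omega$ and $w$ elsewhere. Then

$$L_k-L^*=-\mathcal P(w'\circ E)+\mathcal P\bigl(((1-w)\circ N^*)_{\Omega^c}\bigr)+\mathcal P\bigl(((1-w)\circ R)_\Omega\bigr).$$

The first term has norm at most $2\tau\|E\|_F$, because $\sum w'_{ij}a_{ij}a_{ij}^\top\preceq2\tau I$. The second has norm at most $\|N^*\|_F$.

For the third, the indicator of $\Omega$ is feasible in Step 2. Near-optimality of $w$ therefore gives

$$\sum_{ij\in\Omega}(1-w_{ij})R_{ij}^2\le\sum_{ij\notin\Omega}w_{ij}R_{ij}^2+\epsilon^2\le\bigl(\sqrt\tau\|E\|_F+\|N^*\|_F+\epsilon\bigr)^2.$$

By duality, $\|\mathcal P(Y_\Omega)\|_F\le\sqrt\tau\|Y_\Omega\|_F$ for every $Y$. Since $(1-w_{ij})^2\le1-w_{ij}$, the third term has norm at most $\tau\|E\|_F+\|N^*\|_F+\epsilon$. ∎

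### 3.3 RANDOM CASE

Typical patterns can be denser than Assumption 3 permits, even if an adversary chooses the features after seeing the pattern. The next result is proved in Appendix A.

**Theorem 3.2 (Random case: one pattern serves all features).** *Let $n=\max(n_1,n_2)\ge2$, and put each entry in $\Omega$ independently with probability $p$. With probability at least $1-1/n$, simultaneously for all $\ell$ and all features with leverages at most $\ell$,*

$$\theta(\Omega)\le p+C(\ell\log^3n)^{1/4},$$

*where $C$ is an absolute constant.*

For fixed $p<\frac12$, Lemma 3.2 then gives recovery for all features with $\mu^2d\le c_p\,n/\log^3n$, all $W^*$ and all error values. Here $c_p>0$ depends only on $p$. Since $\theta(\Omega\cup\Omega')\le\theta(\Omega)+\theta(\Omega')$, a random pattern can also be combined with an adversarial one of small overlap, provided the two bounds sum to less than $\frac12$.

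## 4 LOWER BOUNDS

### 4.1 THE THRESHOLD AND THE ROLE OF FEATURES

**Theorem 4.1 (The constant $\frac14$ is optimal).** *For every $d\ge1$ and every power of two $k\ge4$, there are $d$-dimensional features with $\mu=\kappa=1$, $\ell_1=1/(k-1)$ and $\ell_2=1/k$ for which the following holds. Some matrix has two different noiseless decompositions (1), each with a rank-one latent matrix and overlap $1/(4\ell_2)$.*

*Proof.* Take $F_1=I_d\otimes\mathbf 1_{k-1}^\top$ and $F_2=I_d\otimes\mathbf 1_k^\top$. Then $X=F_1^\top e_1e_1^\top F_2$ is the indicator of a $(k-1)\times k$ block.

Place on this block a Sylvester–Hadamard matrix with its all-ones row removed. Let $\Omega_+$ and $\Omega_-$ be the positions of its two signs. The rows are balanced and orthogonal, so any two of them show each sign pair exactly $k/4$ times. Both patterns thus have overlap $k/4$. Finally,

$$X+\mathbf 1_{\Omega_+}=2X-\mathbf 1_{\Omega_-}.\qquad∎$$

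Letting $k\to\infty$ matches Theorem 3.1. These patterns have at most $n_2/d$ entries per row and column. Hence no condition on those counts alone can exceed order $n/d$.

**Proposition 4.1 (Without features, row sparsity is necessary).** *Let $r$ divide $n$, and let $\Omega\subseteq[n]\times[n]$ be any pattern with at least $n/r$ entries in some row. Then two different rank-$r$ matrices agree outside $\Omega$, and their row and column spaces have all leverages equal to $r/n$.*

*Proof.* Split the rows and the columns into $r$ equal groups. Put the given row in the first row group, and let $n/r$ of its corrupted columns form the first column group. Let $L$ be block diagonal with all-ones blocks. Obtain the second matrix by negating the given row, which changes no leverage. ∎

The two matrices have the same row space, so knowing $F_2$ alone would not distinguish them. Theorem 3.1 needs features on both sides.

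### 4.2 KNOWN POSITIONS AND LARGER GROUPS OF ROWS

Call $\Omega$ *$\ell$-ambiguous* if, for some features of any dimensions with leverages at most $\ell$, a nonzero $X\in\mathcal L$ is supported on $\Omega$. This says exactly that recovery can fail even when $\Omega$ is revealed. The following results are proved in Appendix B.

**Theorem 4.2 (Known positions: exact characterization).** *A pattern $\Omega$ is $\ell$-ambiguous if and only if, for some $m\ge1$, there are distinct rows $i_1,\dots,i_m$, distinct columns $j_1,\dots,j_m$, and a real $m\times m$ matrix $Y$ such that*

$$Y_{aa}\ne0\ \text{ for all }a,\qquad Y_{ab}=0\ \text{ whenever }(i_a,j_b)\notin\Omega,\qquad\operatorname{rank}Y\le\ell m.$$

The obvious example is an all-ones block of side $\lceil1/\ell\rceil$. The classical Kővári–Sós–Turán theorem holds for groups of rows of any fixed size, so one might expect that excluding large corrupted blocks is enough. It is not.

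**Theorem 4.3 (Pairs cannot be replaced by groups of eleven).** *For every $\ell>0$ there is an $\ell$-ambiguous pattern in which any eleven rows have at most ten corrupted columns in common.*

## 5 CONCLUSION

With incoherent features on both sides, a bound on the errors in each row can be replaced by a bound on the errors shared by two rows. The threshold is asymptotically $n/(4\mu^2d)$, and it is attained in polynomial time. We leave three questions open:

1. Does a dimension-free guarantee hold for groups of three to ten rows?
2. Can the threshold be reached at the cost of hard thresholding?
3. Can the factor $\log^3n$ in Theorem 3.2 be lowered to $\log n$?

## APPENDIX A. PROOFS: RANDOM CASE

### A.1 Proof of Theorem 3.2

We approximate each level set of a matrix in $\mathcal L$ by a member of a small family that does not depend on the features. The argument combines sign-pattern counting, as in Srebro et al. (2004), with a level-by-level approximation in the spirit of Haviv and Regev (2016). Foygel and Srebro (2011) prove related bounds for max-norm balls.

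We use two standard facts.

- **Warren's bound** (see Goldberg and Jerrum, 1995). Any $N$ real polynomials of degree at most $k$ in $v\le N$ variables have at most $(8ekN/v)^v$ sign patterns in $\{-,0,+\}^N$. Together with the trivial bound $3^N$, this gives at most $(8ekN)^v$ patterns for every $v\ge1$.
- **Gaussian sketching.** For independent standard Gaussian vectors $g_1,\dots,g_m$ and $0<\delta<1$,
$$\Pr\Bigl[\Bigl|\frac1m\sum_{h\le m}\langle g_h,u\rangle\langle g_h,v\rangle-\langle u,v\rangle\Bigr|>\delta\|u\|\|v\|\Bigr]\le4e^{-m\delta^2/8}. \tag{7}$$
This follows from the chi-squared tail bound by polarization.

*Step 1: a family of test sets.* Fix an integer $K\ge1$. Assign nonnegative integers $m_i$ to the rows and $m'_j$ to the columns, with total $K$. Choose vectors $\alpha_i,\alpha_i'\in\mathbb R^{m_i}$ and $\beta_j,\beta_j'\in\mathbb R^{m_j'}$, and put

$$Y_{ij}=\begin{cases}\sum_{h\le m_i}\alpha_{ih}\beta_{jh},&m_i\le m_j',\\[2pt] \sum_{h\le m_j'}\alpha'_{ih}\beta'_{jh},&m_i>m_j'.\end{cases}$$

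Let $\mathcal T_K$ consist of all sets $\{(i,j):|Y_{ij}|>1\}$ obtained in this way.

There are at most $(2n)^K\le n^{2K}$ choices of the integers. For each choice, Warren's bound applied to the polynomials $Y_{ij}^2-1$ gives at most $(32en^2)^{2K}\le n^{18K}$ sets. Thus $|\mathcal T_K|\le n^{20K}$.

By Hoeffding's inequality, a fixed $T$ violates

$$|\Omega\cap T|\le p|T|+\sqrt{11K|T|\log n}$$

with probability at most $n^{-22K}$. Also $\sum_{K\ge1}n^{-2K}\le1/n$. By a union bound and the AM–GM inequality, with probability at least $1-1/n$,

$$|\Omega\cap T|\le(p+\eta)|T|+\frac{3K\log n}{\eta}\qquad\text{for all }K\ge1,\ T\in\mathcal T_K,\ \eta>0. \tag{8}$$

Fix any $\Omega$ satisfying (8).

*Step 2: approximating a level set.* Take features with leverages at most $\ell$, and $X\in\mathcal L$ with $\|X\|_F=1$. Put $\eta=(\ell\log^3n)^{1/4}$. We may assume $\eta\le\frac14$, since otherwise the theorem is trivial for $C\ge4$. With $\rho_i,\gamma_j$ as in Lemma 3.1, equation (3) gives $X_{ij}^2\le\ell\min(\rho_i,\gamma_j)$.

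Fix $\lambda>0$. Set $m_i=0$ if $\ell\rho_i\le\lambda^2$, and otherwise set

$$m_i=\bigl\lceil40\,\ell\rho_i\log n/(\eta\lambda)^2\bigr\rceil.$$

Define $m_j'$ from $\gamma_j$ in the same way. The total satisfies $K\le82\,\ell\log n/(\eta\lambda)^2$. If $m_i=0$ or $m_j'=0$, then $|X_{ij}|\le\lambda$ and $Y_{ij}=0$.

Draw independent standard Gaussian vectors $g_h\in\mathbb R^{n_2}$ and $g'_h\in\mathbb R^{n_1}$, and take

$$\alpha_{ih}=\frac{\langle g_h,X^\top e_i\rangle}{m_i(1-\eta)\lambda},\quad\beta_{jh}=\langle g_h,P_2e_j\rangle,\quad\alpha'_{ih}=\langle g'_h,P_1e_i\rangle,\quad\beta'_{jh}=\frac{\langle g'_h,Xe_j\rangle}{m'_j(1-\eta)\lambda}.$$

If $0<m_i\le m'_j$, apply (3) and (7) with $\delta=\eta\lambda/\sqrt{\ell\rho_i}<1$. If $0<m'_j<m_i$, use $\delta=\eta\lambda/\sqrt{\ell\gamma_j}$. In either case,

$$|(1-\eta)\lambda Y_{ij}-X_{ij}|\le\eta\lambda$$

fails with probability at most $4n^{-5}$. Since $4n^{-3}<1$, some draw satisfies all these inequalities. Its test set $T$ obeys

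$$\{|X_{ij}|>\lambda\}\subseteq T\subseteq\{|X_{ij}|>(1-2\eta)\lambda\}.$$

By (8) and the definition of $\eta$,

$$\#\{(i,j)\in\Omega:|X_{ij}|>\lambda\}\le(p+\eta)\,\#\{|X_{ij}|>(1-2\eta)\lambda\}+\frac{246\,\eta}{\lambda^2\log n}. \tag{9}$$

If $K=0$, the left side vanishes and (9) still holds.

*Step 3: summing the levels.* Integrating the left side of (9) against $2\lambda\,d\lambda$ over $[0,1]$ gives $\|X_\Omega\|_F^2$. The range $[0,n^{-2}]$ contributes at most $n^{-2}$. Using (9) on the remaining range,

$$\|X_\Omega\|_F^2\le n^{-2}+\frac{p+\eta}{(1-2\eta)^2}+984\,\eta.$$

Since $\ell\ge1/n$, we have $n^{-2}\le\eta$. Also $(1-2\eta)^{-2}\le1+12\eta$ for $\eta\le\frac14$. The right side is therefore at most $p+1001\eta$. ∎

## APPENDIX B. PROOFS: KNOWN POSITIONS

### B.1 Proof of Theorem 4.2

Suppose $0\ne X\in\mathcal L$ is supported on $\Omega$. By Kőnig's theorem, its support has a matching of some size $m\ge1$ and is covered by a row set $A$ and a column set $B$ with $|A|+|B|=m$.

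A subspace of the range of $P_1$ that is supported on $A$ has dimension at most $\ell|A|$. Indeed, its projection is dominated by $P_1$ and has zero diagonal outside $A$. Deleting the rows in $A$ therefore lowers the rank of $X$ by at most $\ell|A|$. (A similar rank count appears in Yan et al., 2026, Lemma B.3.)

The remaining rows lie in the range of $P_2$ and are supported on $B$, so they span at most $\ell|B|$ dimensions. Thus $\operatorname{rank}X\le\ell m$. The submatrix on the matched rows and columns is the required $Y$.

For the converse, we use the radial isotropy theorem (Barthe, 1998; Dümbgen and Tyler, 2005):

> Let nonzero vectors $u_1,\dots,u_m$ span $\mathbb R^r$. Suppose every subspace $E$ with $0<\dim E<r$ contains fewer than $m\dim E/r$ of them. Then some invertible $T$ satisfies $\sum_a Tu_a(Tu_a)^\top/\|Tu_a\|^2=(m/r)I$.

Replace $Y$ by a nonempty principal submatrix that minimizes rank divided by order, and has least order among the minimizers. Call its rank $r$ and its order $m$, so that $r/m\le\ell$. Every nonempty proper index set $A$ satisfies

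$$\operatorname{rank}Y_{A,:}\ge\operatorname{rank}Y_{A,A}>|A|\,r/m.$$

Write $Y=UV^\top$ with $U,V\in\mathbb R^{m\times r}$. By the last display, the rows $u_a$ of $U$ satisfy the hypothesis of the isotropy theorem. Dividing row $a$ of $Y$ by $\|Tu_a\|$ makes every leverage of the column space equal to $r/m$.

Rescale the columns in the same way. This leaves the column space unchanged and gives the row space leverages $r/m$. Neither scaling changes the support. Pad the result with zeros to obtain $X$, and take bases of its column and row spaces as the features. ∎

### B.2 Proof of Theorem 4.3

We subsample a tensor power, following Alon and Szegedy (1999) and the bipartite version of Balla (2024). A base matrix built from the Clebsch graph gives the explicit constant.

*The base matrix.* Index $B$ by $\mathbb F_2^4$. Set $B_{xx}=-1$, set $B_{xy}=1$ if $x+y\in\{e_1,e_2,e_3,e_4,\mathbf 1\}$, and set all other entries to zero.

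A character of weight $w$ has eigenvalue $3-2w+(-1)^w$, which vanishes exactly for $w=1,2$. Hence $\operatorname{rank}B=6$. Each row and column has six nonzero entries. The fifteen pairwise sums of $\{0,e_1,\dots,e_4,\mathbf 1\}$ are distinct, so two distinct rows share exactly two nonzero positions. The same holds for columns.

Let $h$ count the tuples $(x_1,\dots,x_{11},y_1,\dots,y_{11})$ with all $B_{x_ay_b}\ne0$. In such a tuple, all the $x_a$ coincide, or all the $y_b$ coincide, or each side takes exactly two values. Thus $h\le32\cdot6^{11}+120\cdot4^{11}$, and

$$\frac{6^{21}h}{16^{22}}\le\frac16\Bigl[32\Bigl(\frac{27}{32}\Bigr)^{11}+120\Bigl(\frac9{16}\Bigr)^{11}\Bigr]<0.86. \tag{10}$$

*Subsampling.* Fix an integer $K\ge2/\ell$ and put $n=K6^k$. Choose $n$ independent, uniformly random nonzero positions $(x_a,y_a)$ of $B^{\otimes k}$, and set $Y_{ab}=(B^{\otimes k})_{x_ay_b}$. Then $Y$ has nonzero diagonal and rank at most $6^k$.

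Each pair $(x_a,y_a)$ has uniform marginals, and density at most $(8/3)^k$ with respect to the uniform law on pairs. For eleven-element sets $I,J$ with $|I\cap J|=s$, the probability that $Y_{I,J}$ has no zero entry is therefore at most

$$(8/3)^{ks}\,(h/16^{22})^k.$$

There are at most $n^{22-s}$ such pairs $(I,J)$, and $n\ge(8/3)^k$. Summing over $s=0,\dots,11$ and using (10), the expected number of $11\times11$ submatrices without zeros is at most

$$12\,n^{22}(h/16^{22})^k\le12\,nK^{21}(0.86)^k.$$

For large $k$ this is at most $n/2$. Fix an outcome with at most $n/2$ such submatrices. For each of them, delete one of its indices from both the rows and the columns of $Y$.

The remaining principal submatrix has nonzero diagonal, order $m\ge n/2$, and rank at most $6^k\le\ell m$. Its support contains no $11\times11$ block. By Theorem 4.2, that support is $\ell$-ambiguous. ∎
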